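# A short proof of the guarantees for enumerating local minima with Gaussian process derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Inatsu, Sugita, Toyoura and Takeuchi proved accuracy and convergence theorems for ALOE, an active learning method that finds the local minima of a Gaussian process from noisy function values. We give a short, self-contained proof of both theorems with the original constants. For accuracy, each candidate point is examined at a single stopping time, which also shows that the confidence parameters need not grow. For convergence, posterior standard deviations are treated as distances, and the bound follows from one triangle inequality and one Gram determinant. Finite termination then follows from the pigeonhole principle, without spectral estimates for the kernel.

## 1. Introduction

When a black-box function is costly to evaluate, *active learning (AL)* uses the data already collected to decide where to evaluate it next. Some applications, such as locating the stable states of a physical system, call for all of its local minima. These are defined through the gradient and the Hessian, although only noisy function values are observed.

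Inatsu et al. [1] addressed this problem with a *Gaussian process (GP)* model. Their method, *Active learning for Local Optima Enumeration (ALOE)*, labels candidate points using confidence intervals (CIs) for the gradient and for the smallest Hessian eigenvalue. Their main result has two parts. Theorem 4.1 of [1] says that the labels are accurate and that all points are labeled once the CIs are narrow. Theorem 4.2 of [1] bounds the width of the CIs.

In this paper, we derive both parts from two observations. First, whether a point deserves to be accepted does not depend on time, so only its first acceptance matters. Second, a posterior standard deviation is the distance to the span of the observations, so it obeys the triangle inequality.

**Related works.** The only earlier proof we know of is the one in [1], which builds on Srinivas et al. [2] and Gotovos et al. [3]. From [1] we keep the entrywise control of the Hessian, the comparison of a derivative with a difference quotient, and the step size of that quotient. Our Gram determinant identity is the geometric form of Lemma 5.3 of [2].

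The other ideas also have precedents. The validity of posterior probabilities at a stopping time is classical [4], and it underlies the stopping rules of Wilson [5] and Ishibashi et al. [6]. Bounding a posterior variance by the error of a convenient linear predictor is standard in kernel interpolation [7, 8]. Variance bounds in terms of the number of nearby noisy observations appear in [9, 10].

**Our contribution.** We remove three parts of the original analysis.

1. The accuracy proof in [1] makes every CI valid at every step, using a summable sequence of failure probabilities. We need one step per point. The theorem therefore holds for constant confidence parameters as well as the original ones.
2. The width bound in [1] uses separate variance and covariance estimates for the two orders of derivative, followed by an imported bound on a sum of variances. Our proof consists of three displays, treats both orders together, and estimates no covariances.
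3. To conclude that ALOE stops, [1] invokes the information gain rates of [2], which rest on submodularity and operator spectra. It also verifies its assumptions by a Taylor calculation with six remainder terms. We replace each of these by a short averaging argument.

No lemma of [1] or [2] is used. The printed statements in [1] omit four qualifications on which the original proofs rely. We state them explicitly, and Appendix C shows that the statements are false without them.

## 2. Preliminaries

**Problem setting.** Let $f\sim\mathcal{GP}(0,k)$ on $D\subseteq\mathbb R^d$, and let $\mathcal X\subset D$ be a finite set of candidates. We observe $y_t=f(x_t)+\xi_t$, where the errors $\xi_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $f$. The input $x_1$ is given, and $x_{t+1}$ is determined by the history $\mathcal F_t$ of the first $t$ observations. We write $[d]=\{1,\dots,d\}$.

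**GP derivatives.** As in [1], $f$ has mean-square derivatives $f^{(1)}_i$ and $f^{(2)}_{ij}$. Four continuous derivatives of $k$ suffice for this, and their covariances are then the corresponding derivatives of $k$ [11]. Let $\lambda(x)$ be the smallest eigenvalue of the Hessian at $x$. The target set is
$$S=\{x\in\mathcal X:\nabla f(x)=0,\ \lambda(x)>0\}.$$

Let $Z$ be a linear combination of values and derivatives of $f$. By the usual GP regression formula, $Z$ is normal given $\mathcal F_t$, with variance
$$\operatorname{Var}[Z]-c^\top(K_t+\sigma^2I)^{-1}c.$$
Here $K_t=(k(x_n,x_{n'}))_{n,n'\le t}$, and $c_n$ is $\operatorname{Cov}[Z,f(x)]$ evaluated at $x=x_n$.

This variance depends only on the inputs. When bounding it, we may therefore regard the realized inputs as fixed and work in $L^2$, with norm $\|Z\|=(\mathrm E Z^2)^{1/2}$. Then $K_t+\sigma^2I$ is the Gram matrix of $y_1,\dots,y_t$, so the posterior standard deviation of $Z$ equals
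$$\|Z\|_t:=\operatorname{dist}\bigl(Z,\operatorname{span}\{y_1,\dots,y_t\}\bigr).$$
As a distance to a growing subspace, $\|\cdot\|_t$ is a seminorm, is nonincreasing in $t$, and is at most $\|\cdot\|$. Any further initial data can be added to the span without changing the proofs. We write
$$\sigma_t(x)=\|f(x)\|_t,\qquad \sigma^{(1)}_{t,i}(x)=\|f^{(1)}_i(x)\|_t,\qquad \varsigma_t(x)=\max_{i,j}\|f^{(2)}_{ij}(x)\|_t.$$

## 3. The ALOE method

This section recalls the method of [1].

### 3.1. Local minimum estimation from CIs

Let $\mu^{(1)}_{t,i}(x)$ be the posterior mean of $f^{(1)}_i(x)$, and let $\lambda_t(x)$ be the smallest eigenvalue of the posterior mean of the Hessian. For deterministic parameters $\beta_t,\gamma_t>0$, the CIs for $f^{(1)}_i(x)$ and $\lambda(x)$ are
$$[l^{(1)}_{t,i},u^{(1)}_{t,i}]=\bigl[\mu^{(1)}_{t,i}(x)\pm\beta_t^{1/2}\sigma^{(1)}_{t,i}(x)\bigr],\qquad [l^{(2)}_t,u^{(2)}_t]=\bigl[\lambda_t(x)\pm\gamma_t^{1/2}\varsigma_t(x)\bigr].$$
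Fix positive accuracies $\epsilon^{(1)}_1,\dots,\epsilon^{(1)}_d,\epsilon^{(2)}$, and let $\epsilon$ be their minimum.

**Definition 3.1 (Labels).** At step $t$, a point $x\in\mathcal X$ is

- *accepted*, written $x\in\widehat S_t$, if $l^{(2)}_t>-\epsilon^{(2)}$ and $[l^{(1)}_{t,i},u^{(1)}_{t,i}]\subset(-\epsilon^{(1)}_i,\epsilon^{(1)}_i)$ for every $i$;
- *rejected*, written $x\in\widehat{\bar S}_t$, if $u^{(2)}_t<\epsilon^{(2)}$, or if $l^{(1)}_{t,i}\ge0$ or $u^{(1)}_{t,i}\le0$ for some $i$.

The remaining points form $U_t$. ALOE accumulates the labels and stops when every point has received one. The width of the CIs is measured by
$$\eta_t=\max_{x\in\mathcal X,\ i\in[d]}\max\bigl\{2\beta_t^{1/2}\sigma^{(1)}_{t,i}(x),\ \gamma_t^{1/2}\varsigma_t(x)\bigr\}.$$

### 3.2. Acquisition function

Given a schedule $r_t\in\{0,1\}$, the next input is
$$x_{t+1}\in\operatorname*{argmax}_{x\in D}\ \bigl\{r_t\sigma_t^2(x)+(1-r_t)b_t(x)\bigr\}.$$
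The score $b_t$ is specified in [1], but any function of the history is allowed here. As in [1], the maxima are assumed to exist. For the analysis, we let sampling continue after ALOE stops.

Put $R_t=r_1+\dots+r_t$ and $s_t=\sup_{x\in D}\sigma_t(x)$. The only property of the acquisition function that we need is
$$\sigma_n(x_{n+1})=s_n\ge s_t\qquad\text{whenever } n\le t \text{ and } r_n=1. \tag{1}$$

## 4. Theoretical results

For $\delta\in(0,1)$, the parameters used in [1] are
$$\beta_t=2\log\frac{(d+1)|\mathcal X|\pi^2t^2}{6\delta},\qquad \gamma_t=2d^2\log\frac{d^2(d+1)|\mathcal X|\pi^2t^2}{6\delta}. \tag{2}$$
We require only that
$$p_t:=d\,e^{-\beta_t/2}+d^2e^{-\gamma_t/(2d^2)}\le\frac{\delta}{|\mathcal X|}\qquad\text{for all }t\ge1. \tag{3}$$
The choice (2) gives $p_t=6\delta/(\pi^2t^2|\mathcal X|)$, so it satisfies (3). So do the constants obtained by deleting the factor $\pi^2t^2/6$ from (2).

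We begin with accuracy.

**Theorem 4.1.** Assume (3).

(i) If $\eta_T<\epsilon$, then $U_T=\emptyset$, so ALOE stops by step $T$. The same holds if $\eta_T=\epsilon$, unless some eigenvalue CI is exactly $[-\epsilon^{(2)},\epsilon^{(2)}]$.

(ii) With probability at least $1-\delta$, for all $t\ge1$, $x\in\mathcal X$ and $i\in[d]$,
$$x\in\widehat S_t\ \Longrightarrow\ |f^{(1)}_i(x)|<\epsilon^{(1)}_i\ \text{ and }\ \lambda(x)>-\epsilon^{(2)}, \tag{4}$$
and, provided $f^{(1)}_i(x)$ has nonzero prior variance,
$$x\in\widehat{\bar S}_t\ \Longrightarrow\ f^{(1)}_i(x)\ne0\ \text{ or }\ \lambda(x)<\epsilon^{(2)}. \tag{5}$$

*Proof.* (i) Suppose that $x$ is not rejected. Each gradient CI has $0$ in its interior and has length at most $\epsilon$, so it lies in $(-\epsilon,\epsilon)$. Also $l^{(2)}_T\ge u^{(2)}_T-2\eta_T\ge-\epsilon^{(2)}$, with equality throughout only in the excluded case. Hence $x$ is accepted.

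(ii) Implication (5) holds almost surely, because finitely many nondegenerate normal variables are almost surely nonzero.

For (4), fix $x$, and let $B_t$ be the event that one of its CIs misses its target at step $t$. If each entry of the Hessian is within $\gamma_t^{1/2}\varsigma_t(x)/d$ of its posterior mean, then the error matrix has Frobenius norm at most $\gamma_t^{1/2}\varsigma_t(x)$. The smallest eigenvalue, being the minimum of the quadratic form on the unit sphere, then moves by at most this amount. Apply the standard normal tail bound $\mathrm P(|N|>a)\le e^{-a^2/2}$ to the $d$ gradient entries and the $d^2$ Hessian entries. This gives $\mathrm P(B_t\mid\mathcal F_t)\le p_t$.

Let $\tau$ be the first step at which $x$ is accepted. The conclusion of (4) does not involve $t$, so (4) can fail at $x$ only if $\tau<\infty$ and $B_\tau$ occurs. The events $\{\tau=t\}\in\mathcal F_t$ are disjoint, so this has probability
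$$\sum_{t\ge1}\mathrm E\bigl[\mathbf 1_{\{\tau=t\}}\,\mathrm P(B_t\mid\mathcal F_t)\bigr]\le\frac{\delta}{|\mathcal X|}.$$
Summing over $x$ completes the proof. $\square$

**Remark.** The bound on $B_t$ also says more about rejections than (5) does. Taking $\tau$ to be the first step at which $x$ receives either label shows that, with probability at least $1-\delta$, every first label is based on valid CIs. For the choice (2) we have $\sum_tp_t=\delta/|\mathcal X|$, which also recovers the simultaneous validity of all CIs obtained within the proof in [1].

We turn to the size of $\eta_t$. Let $x\in\mathcal X$, and let $e_1,\dots,e_d$ be the coordinate vectors. For $Z=f^{(1)}_i(x)$ and $Z=f^{(2)}_{ij}(x)$, respectively, define
$$Z_\zeta=\frac{f(x+\zeta e_i)-f(x)}{\zeta},\qquad Z_\zeta=\frac{f(x+\zeta e_i+\zeta e_j)-f(x+\zeta e_i)-f(x+\zeta e_j)+f(x)}{\zeta^2}.$$
The second quotient is the one in Appendix A of [1]. It has a misprinted sign in Section 4 of [1], and our proof of Theorem 4.2 works with either sign.

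The assumptions of [1] are that there exist $A_0,C_0>0$ such that, for all these $Z$ and all $0<|\zeta|<A_0$:

**(A1)** the points appearing in $Z_\zeta$ belong to $D$;

**(A2)** $\|Z-Z_\zeta\|^2\le C_0|\zeta|$.

The maximum information gain is
$$\kappa_t=\sup_{z_1,\dots,z_t\in D}\ \tfrac12\log\det\bigl(I+\sigma^{-2}(k(z_n,z_{n'}))_{n,n'\le t}\bigr).$$
The quantity being maximized is the mutual information between $f$ and noisy observations at $z_1,\dots,z_t$. Repeated points are allowed, as they are in the algorithm.

**Theorem 4.2.** Assume (A1), (A2) and $k(x,x)\le1$ on $D$. Let $R_t\ge1$ and $C_1=2/\log(1+\sigma^{-2})$, and let $\tilde C_0>C_0$ satisfy
$$5\tilde C_0A_0\min\{4\beta_t,\gamma_t\}>2\epsilon^2. \tag{6}$$
Then
$$\eta_t^2\le\max\left\{\frac{3200\,\tilde C_0^2C_1\beta_t^3\kappa_t}{R_t\epsilon^4},\ \frac{1250\,\tilde C_0^4C_1\gamma_t^5\kappa_t}{R_t\epsilon^8}\right\}+\frac45\epsilon^2.$$

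Appendix A contains the proof. The normalization $k(x,x)\le1$ is the standing convention of [2], from which [1] takes its information bound. Condition (6) is imposed within the proof in [1] at $t=1$, and for the parameters (2) it then holds at every $t$.

Finite termination does not require an estimate of $\kappa_t$.

**Corollary 4.1.** Assume (3), (A1) and (A2). Suppose that $D$ is bounded and that $\|f(x)-f(x')\|\le L|x-x'|$ on $D$. If
$$\max\{\beta_t^3,\gamma_t^5\}=o\bigl(R_t^{2/(d+2)}\bigr),$$
then there is a deterministic $T$ with $\eta_T<\epsilon$.

The Gaussian kernel $\sigma_f^2\exp(-|x-x'|^2/\ell)$ satisfies the Lipschitz condition with $L^2=2\sigma_f^2/\ell$. With the parameters (2), the corollary covers linearly growing $R_t$, which is the case discussed in [1]. With constant parameters, it requires only $R_t\to\infty$.

## 5. Conclusion

The accuracy and convergence theorems for ALOE follow from a stopping time and elementary facts about distances to subspaces. The argument retains the original constants and shows that the confidence parameters can be held fixed.

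## Appendix

### A. Proofs of Theorem 4.2 and Corollary 4.1

*Proof of Theorem 4.2.* The Gram determinant of $y_2/\sigma,\dots,y_{t+1}/\sigma$ is at most $e^{2\kappa_t}$. By Gram–Schmidt, it is the product of the squared distances from each vector to the span of its predecessors. Adding $y_1$ to that span can only reduce the distance, and $\|y_{n+1}\|_n^2=\sigma^2+\sigma_n^2(x_{n+1})$ because the new noise is independent. By (1) and Bernoulli's inequality, which applies since $s_t\le1$,
$$e^{2\kappa_t}\ge\prod_{n=1}^t\bigl(1+\sigma^{-2}\sigma_n^2(x_{n+1})\bigr)\ge(1+\sigma^{-2}s_t^2)^{R_t}\ge(1+\sigma^{-2})^{R_ts_t^2}.$$
Thus $s_t^2\le C_1\kappa_t/R_t$.

Let $Z$ be a derivative of order $m\in\{1,2\}$ at a point of $\mathcal X$. The quotient $Z_\zeta$ is a sum of $2^m$ values of $f$ with coefficients $\pm\zeta^{-m}$. Hence, for $0<\zeta<A_0$,
$$\|Z\|_t\le\|Z_\zeta\|_t+\|Z-Z_\zeta\|\le(2/\zeta)^ms_t+\sqrt{C_0\zeta}.$$
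Put $w=4\beta_t$ if $m=1$ and $w=\gamma_t$ if $m=2$, so that $\eta_t^2=\max_Zw\|Z\|_t^2$. Take $\zeta=2\epsilon^2/(5\tilde C_0w)$, which is less than $A_0$ by (6). Using $(a+b)^2\le2a^2+2b^2$, we obtain
$$w\|Z\|_t^2\le2w\left(\frac{5\tilde C_0w}{\epsilon^2}\right)^{2m}s_t^2+\frac45\epsilon^2. \tag{7}$$
The coefficient of $s_t^2$ is $3200\,\tilde C_0^2\beta_t^3/\epsilon^4$ for $m=1$ and $1250\,\tilde C_0^4\gamma_t^5/\epsilon^8$ for $m=2$. Inserting the bound on $s_t^2$ proves the theorem. $\square$

*Proof of Corollary 4.1.* Enclose $D$ in a cube of diameter $\rho$, and divide it into $q^d$ equal subcubes. If $R_t>q^{d+2}$, some subcube contains more than $q^2$ of the inputs $x_{n+1}$ with $n\le t$ and $r_n=1$, counted with multiplicity. Let $x_{n+1}$ be the latest of them, and let $\bar y$ be the average of the observations at $q^2$ earlier ones. By (1),
$$s_t\le\sigma_n(x_{n+1})\le\|f(x_{n+1})-\bar y\|\le\frac{L\rho+\sigma}{q}.$$
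Hence $s_t^2=O(R_t^{-2/(d+2)})$, uniformly over all input sequences the method can produce.

By (3), $\beta_t,\gamma_t\ge2\log(1/\delta)$, so a single $\tilde C_0$ satisfies (6) for all $t$. Inequality (7), which did not use $k(x,x)\le1$, now gives $\eta_t^2\le\frac45\epsilon^2+o(1)$. $\square$

### B. Sufficient conditions for (A1) and (A2)

The following is Lemma D.1 of [1].

**Lemma B.1.** If $\mathcal X$ lies in the interior of $D$ and $k$ is five times continuously differentiable, then (A1) and (A2) hold.

*Proof.* Choose $A_0$ so that the closed balls of radius $2A_0$ about the points of $\mathcal X$ lie in the interior of $D$. This gives (A1).

Let $Z=g(x)$, where $g$ is a first or second derivative of $f$. The covariance function $v$ of $g$ is continuously differentiable. So there is a constant $M$, common to the finitely many choices of $g$ and $x$, such that for $|h|\le2A_0$,
$$\|g(x+h)-g(x)\|^2=[v(x+h,x+h)-v(x+h,x)]-[v(x,x+h)-v(x,x)]\le M|h|.$$
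By the fundamental theorem of calculus in $L^2$, the quotient $Z_\zeta$ equals
$$\int_0^1g(x+a\zeta e_i)\,da\qquad\text{or}\qquad\int_0^1\!\!\int_0^1g(x+a\zeta e_i+b\zeta e_j)\,da\,db.$$
In either case it is an average of $g(x+h)$ over shifts with $|h|\le2|\zeta|$. Therefore $\|Z-Z_\zeta\|^2\le2M|\zeta|$. $\square$

### C. Necessity of the qualifications

We show that none of the four qualifications in Theorems 4.1 and 4.2 can be omitted. Take $d=1$, $D=[-1,1]$, $\mathcal X=\{0\}$, $r_t\equiv1$ and $\epsilon^{(1)}_1=\epsilon^{(2)}=\epsilon$. Use the parameters (2), so that $\beta_t=\gamma_t$. Let $W_1,W_2$ be independent standard normal variables.

1. **The tie in Theorem 4.1(i).** Let $f(x)=W_1x+W_2(1-x^2)$, $x_1=1$ and $\epsilon=2\gamma_1^{1/2}$. Then $\eta_1=\epsilon$ and the eigenvalue CI is $[-\epsilon,\epsilon]$. With positive probability the gradient CI has $0$ in its interior, and then $0\in U_1$.

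2. **Nonzero variance in (5).** Let $f(x)=W_1x^2$. The gradient CI is $\{0\}$, so the point is rejected. Implication (5) fails on the event $\{2W_1\ge\epsilon\}$, whose probability exceeds $\delta$ when $\delta$ is small.

3. **The normalization of $k$.** Let $f(x)=M(W_1+W_2x)$ and $x_1=0$. Assumption (A2) holds for every $C_0>0$. Since $\eta_1^2=4\beta_1M^2$ and $\kappa_1=O(\log M)$, the bound in Theorem 4.2 fails for large $M$.

4. **Condition (6).** Let $f(x)=W_1x$ and choose $\epsilon=\eta_1>0$. Again (A2) holds for every $C_0>0$. Without (6), we could let $\tilde C_0\to0$ and obtain $\epsilon^2\le\frac45\epsilon^2$.
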